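# Local Solutions of the Analytic Hamilton Jacobi Bellman PDE: When Is Exponential Convergence Possible?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of the dynamics and the running cost are needed, in the worst case, to compute the local solution of the Hamilton Jacobi Bellman (HJB) PDE at one state with error $\varepsilon=e^{-L}$. The data are analytic and bounded on a polydisc. Their linear-quadratic part is fixed and has a stabilizing Riccati solution. The state is small and lies off an algebraic hypersurface. A method may be adaptive and randomized. It may evaluate derivatives of any order, provided it also evaluates the lower derivatives at the same point.

The optimal cost can be computed with $O(L)$ evaluations, that is, with exponential convergence, if and only if the closed loop matrix is diagonalizable and its eigenvalues are nonresonant and have rational ratios. For almost every closed loop matrix, and for all other linear-quadratic parts with rational entries, the required number is of exact order $L\log L$. The same results hold for the optimal feedback alone when there are at least two states and the linear part is controllable.

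# Chapter 1. Introduction

We consider the nonlinear regulator problem near its equilibrium. When the dynamics and the running cost are analytic, so are the optimal cost and feedback. One therefore expects some numerical method to converge exponentially in the number of evaluations of the data. We show that this is generically false with two or more states, and we find the best generic rate.

Al'brekht [Al61] computed the Taylor series of the solution, and Lukes [Lu69] proved that it converges. Navasca [Na02] extended the method to discrete time. She also proposed to improve the continuous-time solution by patching together expansions at further points, and tested this on a scalar problem; see also [NK07]. Later work treats large state dimensions [CK26] and uses the Taylor polynomial as the terminal cost of a finite horizon problem [Kr19], with an error that decays exponentially in the horizon [KP18]. Spectral collocation is used on infinite horizons [GHR11], and exponential convergence has been observed for it on finite ones [HHR15].

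All these methods learn about the problem through values and derivatives of the data at finitely many points. Al'brekht's method, for instance, reaches error $e^{-L}$ with $O(L^{n+m})$ derivatives at the origin, where $n$ and $m$ are the numbers of states and controls. Theorem 2.3.1 shows that this count can be lowered to $O(L\log L)$ and, generically, no further, whatever the degrees, patch points, horizons or meshes. It also identifies the exceptional problems for which $O(L)$ is possible. Every scalar problem is exceptional, so scalar tests cannot reveal the obstruction.

Lower bounds for dynamic programming are known for discounted problems with Lipschitz data, both for the whole value function [CT89] and at one state [Be26]. They use compactly supported perturbations, which analytic data do not allow. The rate $\exp(-cN/\log N)$ is familiar from Sugihara's lower bounds for quadrature [Su97]. There the integrand ranges over a full space of analytic functions of the integration variable. Our integrands are restrictions of analytic functions of the state to one trajectory, and they may be probed off the trajectory and at the equilibrium. Polynomials on such exponential curves were studied by Coman and Poletsky [CP10]. We know of no earlier lower bound for the analytic regulator problem.

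Several of our tools are standard. The upper bound uses a geometric mesh [GB86] and Newton's method with doubling precision [BK78]. The lower bounds use the square of a function that vanishes at the nodes, and Gaussian conditioning [TWW88]. Squaring does not suffice for the feedback, whose first variation is not a positive functional. For it we construct a polynomial that almost vanishes on the trajectory and has a prescribed transverse derivative. The construction adapts the proof of Legendre's relation for elliptic functions.

Chapter 2 states the main result, and Chapter 3 gives the method that attains the upper bounds. Chapters 4 and 5 prove the lower bounds for the cost and for the feedback. We close with an example.

# Chapter 2. Evaluating the Local Solution

## 2.1 The Optimal Control Problem

We minimize $\int_0^\infty l(x,u)\,dt$ subject to $\dot x=f(x,u)$ and $x(0)=x^0$, where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and

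$$f=Ax+Bu+\tilde f(x,u),\qquad l=\tfrac12x'Qx+x'Su+\tfrac12u'Ru+\tilde l(x,u).$$

The matrices are fixed and $R>0$. We assume that

$$A'P+PA+Q=K'RK,\qquad K=-R^{-1}(PB+S)' \tag{2.1}$$

has a symmetric solution $P$ for which $A_c=A+BK$ is Hurwitz. This holds under the usual convexity, stabilizability and detectability conditions. The eigenvalues of $A_c$ are $-\lambda_1,\dots,-\lambda_n$.

Let $\Omega$ be the unit polydisc of $\mathbb C^{n+m}$, and let $|g|_\Omega=\sup_\Omega|g|$. The class $\mathcal P$ consists of all problems for which $\tilde f$ and $\tilde l$ are holomorphic and bounded by $1$ on $\Omega$, are real at real points, and begin with terms of degree at least $2$ and $3$, respectively.

The *local solution* is the analytic pair $\pi(x)=\frac12x'Px+\dots$, $\kappa(x)=Kx+\dots$ that satisfies

$$\pi_xf(x,\kappa)+l(x,\kappa)=0,\qquad \pi_xf_u(x,\kappa)+l_u(x,\kappa)=0. \tag{2.2}$$

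Section 3.1 shows that it exists on a ball common to all of $\mathcal P$.

## 2.2 Preliminaries

**Definition 2.2.1.** An *evaluation* returns $\partial^\beta f$ and $\partial^\beta l$ at one real point of $\Omega$, for one multi-index $\beta$. A list of evaluations is *admissible* if each $\partial^\beta$ is preceded by all other $\partial^\alpha$ with $\alpha\le\beta$ componentwise, at the same point.

A *method* knows $A,B,Q,S,R$, $x^0$ and $\varepsilon$. It makes an admissible list of evaluations and returns an answer. Each choice is a measurable function of the earlier results and of a random seed. All other computation is free.

We write $N_\pi(\varepsilon,x^0)$ for the least $N$ such that some method with at most $N$ evaluations returns $\pi(x^0)$ within $\varepsilon$, with probability at least $2/3$, for every problem in $\mathcal P$. We define $N_\kappa(\varepsilon,x^0)$ in the same way.

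The matrix $A_c$ is *resonant* if some $\lambda_i=\sum_j\alpha_j\lambda_j$ with integers $\alpha_j\ge0$ and $\sum\alpha_j\ge2$. We call an irrational real number $\theta$ *tame* if there is a $C$ such that $|\theta-i/j|\ge\exp(-Cj^C)$ for all integers $i$ and $j\ge1$.

**Definition 2.2.2.** The matrix $A_c$ is *exceptional* if it is diagonalizable and nonresonant and all ratios $\lambda_i/\lambda_j$ are rational. It is *ordinary* if at least one of the following holds:

- it has a nonreal eigenvalue;
- it is not diagonalizable;
- it is resonant;
- some ratio $\lambda_i/\lambda_j$ is a tame irrational.

The eigenvalues of an exceptional matrix are real. Almost all real numbers are tame, so almost every Hurwitz matrix with $n\ge2$ is ordinary. Algebraic irrationals are tame by Liouville's inequality. If $A,B,Q,S,R$ are rational, then the $-\lambda_i$ are eigenvalues of a rational Hamiltonian matrix, so $A_c$ is either exceptional or ordinary.

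## 2.3 The Main Result

**Theorem 2.3.1.** *There are $r>0$ and a nonzero polynomial $\Delta$, depending only on $A,B,Q,S,R$, such that the following hold for real $|x^0|\le r$ as $L=\log(1/\varepsilon)\to\infty$.*

*(a) A deterministic method computes $\pi(x^0)$ and $\kappa(x^0)$ within $\varepsilon$, for every problem in $\mathcal P$, with $O(L\log L)$ evaluations of order at most two. If $A_c$ is exceptional, then $O(L)$ evaluations suffice.*

*(b) If $\Delta(x^0)\ne0$, then there is a $c>0$ such that*

$$\begin{aligned}
N_\pi(\varepsilon,x^0)&\ge cL&&\text{in all cases},\\
N_\pi(\varepsilon,x^0)/L&\to\infty&&\text{if $A_c$ is not exceptional},\\
N_\pi(\varepsilon,x^0)&\ge cL\log L&&\text{if $A_c$ is ordinary}.
\end{aligned}$$

*(c) If in addition $n\ge2$ and $(A,B)$ is controllable, then (b) also holds for $N_\kappa$.*

For matrices that are neither exceptional nor ordinary, the theorem excludes exponential convergence but does not determine the exact order.

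Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the linear-quadratic data and, in Chapters 4 and 5, on $x^0$.

# Chapter 3. A Method for the HJB PDE

We write the optimal trajectory as a fixed point, reconstruct functions along it from few samples, and apply Newton's method.

## 3.1 PMP and Hamiltonian Dynamics

We recall the usual stable manifold construction, because we need it uniformly on $\mathcal P$. Choose $\gamma>0$ and an inner product on $\mathbb R^n$, extended to $\mathbb C^n$, such that $\operatorname{Re}\langle A_cx,x\rangle\le-3\gamma|x|^2$. In the exceptional case, decrease $\gamma$ so that every $\lambda_i$ is an integer multiple of it. Let $\mathbb X$ be the space of Borel functions on $[0,\infty)$ with finite norm $\|y\|=\sup_t e^{\gamma t}|y(t)|$.

Put $w=(x,u,p)$ and

$$h(w)=(h_1,h_2,h_3)=(\tilde f,\ \tilde l_x'+\tilde f_x'p,\ \tilde l_u'+\tilde f_u'p).$$

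The equations of the Pontryagin Maximum Principle (PMP) are

$$\dot x=Ax+Bu+h_1,\quad -\dot p=Qx+Su+A'p+h_2,\quad 0=S'x+Ru+B'p+h_3.$$

With $z=p-Px$, equation (2.1) turns them into

$$\begin{aligned}
-\dot z&=A_c'z+Ph_1+h_2+K'h_3,\\
\dot x&=A_cx+h_1-BR^{-1}(B'z+h_3),\\
u&=Kx-R^{-1}(B'z+h_3).
\end{aligned}$$

Integrating $z$ backward from infinity and $x$ forward from $x^0$ gives

$$w=Ex^0+Gh(w), \tag{3.1}$$

where $E$ and $G$ are known bounded linear operators into $\mathbb X$.

Cauchy's estimates give $|h_w|\le C|w|$ and $|h_{ww}|\le C$ near $0$, even for complex data. Fix $\delta$ so that $|w|\le\delta$ implies $(x,u)\in\frac12\Omega$ and $3\|G\|\,|h_w|\le\frac12$. For small $r_0$ and complex $|x^0|<r_0$, the contraction mapping theorem gives a unique solution $w^*$ with $\|w^*\|\le\delta$. It equals $Ex^0+O(|x^0|^2)$. It is holomorphic in $x^0$ and in any parameter on which the data depend holomorphically.

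Set $\kappa(x^0)=u(0)$, $\pi(x^0)=\int_0^\infty l\,dt$ and $F(x)=f(x,\kappa(x))=A_cx+O(|x|^2)$. After decreasing $r_0$, there is a $\theta_0>0$ such that, for all problems,

$$\operatorname{Re}\langle e^{i\theta}F(x),x\rangle\le-2\gamma|x|^2\qquad(|x|<r_0,\ |\theta|\le\theta_0). \tag{3.2}$$

By uniqueness, each time shift of $w^*$ is the solution for its own initial state. Hence $\dot x=F(x)$, and $w^*(t)$ is a holomorphic function of $x(t)$. Under a variation of $x^0$, the variation of $l$ is $-\frac{d}{dt}(p'\,\delta x)$, so $\pi_x=p'$. The identity $\frac d{dt}\pi(x(t))=-l$ and the third PMP equation now give (2.2).

## 3.2 Sampling the Optimal Trajectory

We use two classical theorems.

- **Bernstein** [Tr13]. A function that is holomorphic and bounded by $1$ on a fixed complex neighborhood of an interval lies within $Ce^{-cd}$ of a polynomial of degree $d$ on that interval.
- **Poincaré** [Ar88]. A holomorphic vector field that vanishes at $0$ and has a nonresonant Hurwitz linear part is holomorphically conjugate near $0$ to that linear part.

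**Lemma 3.2.1.** *There is an $r_1>0$ with the following property. For each $L\ge2$ there is a real linear operator $\Pi_L$ on $\mathbb X$, independent of the problem, with $\|\Pi_L\|\le3$. It uses the values of its argument at $O(L\log L)$ times, or at $O(L)$ times if $A_c$ is exceptional. Moreover,*

$$\|y-\Pi_Ly\|\le e^{-L}\sup|g|$$

*whenever $y(t)=g(x(t))$, where $|x^0|\le r_1$, $g$ is holomorphic on $|x|<r_0$, and $g(0)=0$.*

**Proof:** We use the discrete de la Vallée Poussin mean. Let $\Phi_d(\zeta)=\sum_{|k|<d}(1-|k|/d)\zeta^k$ be Fejér's kernel on the unit circle. For a function $y$ on $(-1,1)$ put

$$(I_dy)(\operatorname{Re}\zeta)=\frac1{4d}\sum_{\omega^{4d}=-1}y(\operatorname{Re}\omega)\,(2\Phi_{2d}-\Phi_d)(\zeta/\omega).$$

The Fejér kernels are nonnegative and have discrete mean $1$, so $I_d$ has norm at most $3$. The coefficients of $2\Phi_{2d}-\Phi_d$ equal $1$ for $|k|\le d$, so $I_d$ reproduces polynomials of degree $d$. Its error is therefore at most four times the best error of degree $d$.

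Normalize $\sup|g|=1$. Choose $r_1$, using Gronwall's inequality, so that $x(t)$ continues back to $t=-1$ inside $|x|<r_0$. Apply (3.2) along the rays from $-1$. Then $x(t)$ is holomorphic in the sector $|\arg(t+1)|<\theta_0$, and $|x(t)|\le r_0e^{-2\gamma|t+1|}$ there. By the Schwarz lemma, $\hat y=e^{\gamma t}y$ satisfies $|\hat y|\le e^{-\gamma|t+1|}$.

As a function of $s=\log(1+t)$, $\hat y$ is thus holomorphic and bounded by $1$ in a fixed strip. Replace it by $I_d\hat y$, with $d=\lceil CL\rceil$, on each interval $j\le s<j+1$ with $0\le j<\log(L/\gamma)$. Replace it by $0$ afterwards. Multiplying by $e^{-\gamma t}$ defines $\Pi_Ly$, and Bernstein's theorem gives the error bound.

In the exceptional case, fix $T>0$ with $e^{i\gamma T}=1$. Decrease $r_1$ so that $x(t)$ is holomorphic and satisfies $|x(t)|<r_0$ for $|t|\le2+2T$. Since $e^{iTA_c}=I$, Poincaré's theorem gives $x(iT)=x^0$ for $x^0$ near $0$. By the identity theorem this holds for all $|x^0|\le r_1$.

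Hence $x(t)$ has period $iT$, and the real flow continues it to $\operatorname{Re}t>-1$. It follows that $\hat y$ is a holomorphic function of $s=e^{-\gamma t}$, bounded by $1$ on $|s|<e^\gamma$. One application of $I_d$ on $0\le s\le1$ defines $\Pi_L$. ∎

## 3.3 The Iteration

**Proof of Theorem 2.3.1(a):** Start with $w^0=0$ and solve

$$w^{k+1}=Ex^0+G\,\Pi_{L_k}\big[h(w^k)+h_w(w^k)(w^{k+1}-w^k)\big].$$

If $\|w^k\|\le\delta$, the operator acting on $w^{k+1}$ on the right has norm at most $\frac12$, so the step is well defined. It amounts to a finite linear system. It uses the derivatives of $f$ and $l$ through order two at the sample points of $w^k$.

Let $e_k=\|w^k-w^*\|$. Subtract (3.1), use Taylor's formula, and apply Lemma 3.2.1 to $h(w^*)$. This gives

$$e_{k+1}\le C_1(e_k^2+e^{-L_k}),\qquad C_1\ge1.$$

Put $\theta=\min(1/3,C_1\delta)$ and define $L_k$ by $4C_1^2e^{-L_k}=\theta^{2^{k+1}}$. Choose $r<r_1$ so small that $2C_1\|w^*\|\le\theta$. By induction, $2C_1e_k\le\theta^{2^k}$ and $\|w^k\|\le\delta$.

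Return $u^k(0)$ and $\int_0^\infty\Pi_{L_k}[l(x^k,u^k)]\,dt$, where $x^k$ and $u^k$ are the components of the last iterate. By Lemma 3.2.1 both errors are $O(\theta^{2^k})$, so we may stop with $2^k=O(L)$. The $L_k$ grow geometrically, and summing the numbers of samples gives the stated counts. ∎

# Chapter 4. Lower Bounds for the Optimal Cost

We add a polynomial to the cost of an explicitly solvable problem. The polynomial escapes the evaluations but changes the solution.

## 4.1 Test Problems

For a real polynomial field $F_0=A_cx+O(|x|^2)$, put

$$f_0=F_0(x)+B(u-Kx),\qquad l_0=-x'Pf_0+\tfrac12(u-Kx)'R(u-Kx).$$

By (2.1), this problem has the prescribed linear-quadratic part. Its local solution is $\pi=\frac12x'Px$, $\kappa=Kx$, and its closed loop field is $F_0$.

From now on $x(t)$ is the trajectory of $F_0$ from $x^0$, and $g(t)$ means $g(x(t))$. An *eigenform* is a nonzero linear form $\xi_i$ with $\xi_i(A_cx)=-\lambda_i\xi_i(x)$. At least one of the following cases applies.

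**Case 0: $A_c$ is exceptional.** Take $F_0=A_cx$ and linearly independent eigenforms $\xi_1,\xi_2$. Put

$$\lambda=\lambda_1,\quad\mu=\lambda_2,\quad a=\xi_1/\xi_1(x^0),\quad b=\xi_2/\xi_2(x^0).$$

Then $a(t)=e^{-\lambda t}$ and $b(t)=e^{-\mu t}$. If $n=1$, omit $b$ and $\mu$.

**Case I: some ratio, say $\lambda_2/\lambda_1$, is not rational.** Make the same definitions. This case includes a nonreal eigenvalue, with $\mu=\bar\lambda$.

**Case II: the eigenvalues are real, and $A_c$ is not diagonalizable or is resonant.** We choose $F_0$ and polynomials $\varphi\neq0$ and $\zeta$ that vanish at $0$ and satisfy

$$\dot\varphi=-\lambda\varphi,\qquad\dot\zeta=-\lambda\zeta+\varphi$$

along $F_0$. If there is a Jordan block, take $F_0=A_cx$ and two linear forms from a Jordan chain. Otherwise use eigenforms as coordinates and suppose $\lambda=\lambda_1=\sum\alpha_j\lambda_j$, so that $\alpha_1=0$. Add $\varphi=c\,\xi^\alpha$ to the equation for $\zeta=\xi_1$, with $c$ so small that $|\tilde f_0|_\Omega,|\tilde l_0|_\Omega\le\frac12$. Put

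$$\mu=\lambda,\qquad a=\varphi/\varphi(x^0),\qquad b=(\zeta-\zeta(x^0)a)/\varphi(x^0).$$

Then $a(t)=e^{-\lambda t}$ and $b(t)=te^{-\lambda t}$.

The denominators above are included as factors of $\Delta$. If $A_c$ is ordinary, we use Case II, or Case I with a conjugate pair or a tame ratio.

For integers $k\ge j\ge0$, with $j=0$ in Case 0, put

$$a_{kj}=a^{k-j}b^j,\qquad s_{kj}=k\lambda+j(\mu-\lambda).$$

For a function $Z(s)$, let $\delta_{kj}[Z]=Z(s_{kj})$ in Cases 0 and I, and let $\delta_{kj}[Z]=(-1)^jZ^{(j)}(s_{kj})$ in Case II. Then

$$a_{kj}(t)=\delta_{kj}[e^{-st}]. \tag{4.1}$$

## 4.2 Perturbations of the Cost

Fix $u_*\in\mathbb R^m$ and put $v=Bu_*$. For a polynomial $g(x)$, let $g^\sharp(t)$ be the derivative of $g(x(t))$ with respect to the initial state in the direction $v$, with $g$ held fixed. Define

$$\Lambda_\pi(g)=\int_0^\infty g(t)\,dt,\qquad\Lambda_\kappa(g)=\int_0^\infty g^\sharp(t)\,dt.$$

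**Lemma 4.2.1.** *Let $g=O(|x|^3)$ be a real polynomial with $|g|_\Omega\le\frac14$. The local solution of the problem $(f_0,l_0+g)\in\mathcal P$ satisfies*

$$\begin{aligned}
\pi(x^0)-\tfrac12(x^0)'Px^0&=\Lambda_\pi(g)+O(|g|_\Omega^2),\\
u_*'R\,(Kx^0-\kappa(x^0))&=\Lambda_\kappa(g)+O(|g|_\Omega^2).
\end{aligned}$$

**Proof:** For the cost $l_0+zg$, write $\pi=\frac12x'Px+\tilde\pi$. Equations (2.2) become

$$\kappa=Kx-R^{-1}B'\tilde\pi_x',\qquad \tilde\pi_xF_0-\tfrac12\tilde\pi_xBR^{-1}B'\tilde\pi_x'+zg=0.$$

Differentiating at $z=0$ and integrating along $F_0$ gives the linear terms. The solution is holomorphic and uniformly bounded for $|z|\,|g|_\Omega<\frac12$, so Cauchy's estimate bounds the remainders. ∎

A list of evaluations *misses* a polynomial if all the listed derivatives of that polynomial vanish. This is one linear condition per evaluation. If an admissible list misses $g$, then by Leibniz's rule it misses every multiple of $g$. Since the points are real, it also misses the polynomial $\bar g$ with conjugate coefficients.

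**Lemma 4.2.2.** *Let $\Lambda$ be $\Lambda_\pi$ or $\Lambda_\kappa$, and let $D\ge1$. Suppose that every admissible list of at most $N$ evaluations misses some real polynomial $g=O(|x|^3)$ with*

$$\deg g\le C_0D,\qquad|g|_\Omega\le e^{C_0D},\qquad|\Lambda(g)|\ge e^{-C_0D}. \tag{4.2}$$

*Then the corresponding $N_\pi$ or $N_\kappa$ exceeds $N$ whenever $\varepsilon\le e^{-CD}$, where $C$ does not depend on $D$ or $N$.*

**Proof:** The real polynomials $O(|x|^3)$ of degree at most $C_0D$ form a space of dimension $\nu\le CD^n$. Their Euclidean coefficient norm satisfies $|g|_2\le|g|_\Omega\le\sqrt\nu\,|g|_2$. Put $\theta=e^{-2C_0D}$ and $\sigma=c\theta/\nu^2$. Draw $g$ with independent centered normal coefficients of standard deviation $\sigma$.

By Markov's inequality, $|g|_\Omega\le10\nu\sigma$ with probability at least $0.99$. If $c$ is small, Lemma 4.2.1 applies on this event, with remainder at most $\sigma\theta/4$.

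Suppose a method attains error $\varepsilon$ with $N$ evaluations. Run it on $(f_0,l_0+g)$, stopping it if it breaks the rules on a problem outside $\mathcal P$. With probability at least $0.66$ it yields $\Lambda(g)$ within $C\varepsilon+\sigma\theta/4$.

Now fix the seed. Each evaluation reveals a linear functional of $g$ that is determined by the earlier results. By induction, the conditional law of $g$ given the results is an isotropic Gaussian of scale $\sigma$ on a translate of the space of missed polynomials. By (4.2), $\Lambda(g)$ is conditionally normal with standard deviation at least $\sigma\theta$. It lies within $\sigma\theta/2$ of any given number with probability less than $0.4$.

Hence $C\varepsilon>\sigma\theta/4$, which proves the lemma. ∎

## 4.3 Polynomials along the Trajectory

Let $\eta(J)>0$ be the minimum of $1$ and all nonzero distances $|s_{kj}-s_{k_0j_0}|$ with $j,j_0\le J^2$. Let $D$ be a large integer. In Case 0 take $J=4$. In Cases I and II take the largest integer $J$ such that

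$$J^5\log\big(D/\eta(J)\big)\le D. \tag{4.3}$$

In these two cases $J\le D^{1/5}$, and $J\to\infty$ as $D\to\infty$. If $A_c$ is ordinary, then $\eta(J)\ge\exp(-CJ^C)$, and therefore

$$\log J\ge c\log D. \tag{4.4}$$

Put $\eta=\eta(J)$, $M=\lceil D/J\rceil$ and

$$\mathcal A=\{(k,j):2M\le k\le D,\ 0\le j<D/k\},$$

keeping only $j=0$ in Case 0. Summing over $k$ gives

$$|\mathcal A|\ge D/3\quad\text{(Case 0)},\qquad|\mathcal A|\ge D\log(J/4)\quad\text{(Cases I and II)}. \tag{4.5}$$

The logarithm in (4.5) is the source of the lower bound. It does not appear in the next estimate.

**Lemma 4.3.1.** *If $\psi=\sum_{\mathcal A}c_{kj}a_{kj}$ and $\max|c_{kj}|=1$, then*

$$\int_0^\infty|\psi(t)|^2\,dt\ge e^{-CD}.$$

**Proof:** Let $Y(s)$ be the Laplace transform of $\psi(t)$. It equals $\sum c_{kj}/(s+s_{kj})$ in Cases 0 and I, and $\sum c_{kj}\,j!/(s+s_{kj})^{j+1}$ in Case II. The rational function

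$$Y(s)\prod_{\mathcal A}\frac{s+s_{kj}}{s-\bar s_{kj}}$$

vanishes at infinity, has no poles in $\operatorname{Re}s\le0$, and has modulus $|Y|$ on the imaginary axis. Cauchy's formula and Plancherel's theorem give

$$|Y(-z)|\le\|\psi\|_{L^2}\prod_{\mathcal A}\frac{|z+\bar s_{kj}|}{|z-s_{kj}|}\qquad(\operatorname{Re}z\ge1). \tag{4.6}$$

Choose $(k_0,j_0)$ with $|c_{k_0j_0}|=1$, and let $|z-s_{k_0j_0}|=\eta/2$. We show that the product in (4.6) is at most $e^{CD}$.

We have $s_{kj}=k\lambda+O(J)$ and $J=o(M)$. Thus $\operatorname{Re}s_{kj}$ is comparable to $k$, and $|z-s_{kj}|\ge c|k-k_0|$ whenever $|k-k_0|\ge CJ$.

There are $O(J^2)$ factors with $|k-k_0|<CJ$, and each is at most $CD/\eta$. By (4.3), their product is at most $e^{CD}$. Each remaining factor has square

$$1+\frac{4\operatorname{Re}z\,\operatorname{Re}s_{kj}}{|z-s_{kj}|^2}\le1+\frac{Ckk_0}{(k-k_0)^2}.$$

Each $k$ occurs at most $2D/k$ times. The logarithm of the product of these factors is therefore at most

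$$D\sum_{k\ne k_0}\frac1k\log\Big(1+\frac{Ckk_0}{(k-k_0)^2}\Big).$$

The sum is bounded independently of $k_0$. Its terms are $O(1/k_0)$ for $k\le k_0/2$ and $O(k_0/k^2)$ for $k\ge2k_0$. The remaining terms add up to at most $4\int_0^1\log(1+2C/y^2)\,dy$.

Finally, $c_{k_0j_0}$ is the residue at $-s_{k_0j_0}$ of $Y(s)$, or of $Y(s)(s+s_{k_0j_0})^{j_0}/j_0!$ in Case II. Hence $1\le e^{CD}\|\psi\|_{L^2}$. ∎

## 4.4 The Optimal Cost

**Proof of Theorem 2.3.1(b):** Take an admissible list of fewer than $|\mathcal A|$ evaluations. Every $a_{kj}$ with $(k,j)\in\mathcal A$ is divisible by $a^M$. By counting dimensions, we can choose coefficients with $\max|c_{kj}|=1$ such that

$$\psi=\sum_{\mathcal A}c_{kj}a_{kj}=a^M\psi_1,\qquad\text{and the list misses }\psi_1. \tag{4.7}$$

The list then misses $g=\psi\bar\psi$. By Lemma 4.3.1, $g$ satisfies (4.2) for $\Lambda_\pi$.

Apply Lemma 4.2.2 with $D=\lfloor L/C\rfloor$. It gives $N_\pi\ge|\mathcal A|$. The three bounds follow from (4.5), (4.4), and the fact that $J\to\infty$ in Cases I and II. ∎

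# Chapter 5. Lower Bounds for the Optimal Feedback

Assume now that $n\ge2$ and $(A,B)$ is controllable. We look for a polynomial $q$ with $q(t)\approx0$ and $q^\sharp(t)\approx a(t)^M$. Multiplying by $q$ will restore the positivity that $\Lambda_\kappa$ lacks.

## 5.1 Tangent Dynamics

Since $(A_c,B)$ is controllable, no eigenform vanishes on the range of $B$.

In Cases 0 and I, choose $v=Bu_*$ with $\xi_1(v)\ne0$. Then $a^\sharp=\omega_1a$ and $b^\sharp=\omega_2b$, where $\omega_i=\xi_i(v)/\xi_i(x^0)$. Put

$$\tau=\mu\omega_1-\lambda\omega_2.$$

This is a nonzero rational function of $x^0$, because $\xi_1$ and $\xi_2$ are independent.

In Case II, $\varphi$ is a product of eigenforms. Choose $v=Bu_*$ so that one factor does not vanish on $v$. From an initial state $y$, the value of $b$ at time $t$ is

$$e^{-\lambda t}\,\frac{\varphi(y)}{\varphi(x^0)}\Big(t+\frac{\zeta(y)}{\varphi(y)}-\frac{\zeta(x^0)}{\varphi(x^0)}\Big).$$

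Hence $a^\sharp=\omega_1a$ and $b^\sharp=\omega_1b+\omega_2a$, where $\omega_1=\partial_v\varphi/\varphi$ and $\omega_2=\partial_v(\zeta/\varphi)$ at $x^0$. Put

$$\tau=\omega_1+\lambda\omega_2.$$

On a generic complex line in the direction $v$, this function of $x^0$ has a nonzero residue at a zero of $\varphi$. So it is again a nonzero rational function.

We include the numerator of $\tau$ in $\Delta$, so that $\tau\ne0$. In Cases I and II, Leibniz's rule gives

$$a_{kj}^\sharp(t)=\delta_{kj}[\chi_{kj}(s)e^{-st}],\qquad
\chi_{kj}(s)=\begin{cases}k\omega_1+j(\omega_2-\omega_1)&\text{in Case I},\\ k\omega_1-\omega_2(s-k\lambda)&\text{in Case II}.\end{cases} \tag{5.1}$$

## 5.2 A Polynomial That Almost Vanishes on the Trajectory

In Cases I and II, put $W=\lfloor D/J^2\rfloor$ and $d=\lfloor WJ^2/2\rfloor\ge D/5$. Define

$$\begin{aligned}
\mathcal N&=\{(k,j):M\le k<M+W,\ 0\le j<J^2\},\\
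\mathcal N^+&=\{(k,j):M\le k\le M+W,\ 0\le j\le J^2\}.
\end{aligned}$$

Let $s_0=M\lambda$. Since $J^2\le W$, we can choose $\rho=CW$ so that all nodes $s_{kj}$ of $\mathcal N^+$ lie in $|s-s_0|\le\rho/2$. Write $\|Z\|_\rho=\max_{|s-s_0|\le\rho}|Z(s)|$.

**Lemma 5.2.1.** *Every polynomial $Z$ of degree less than $WJ^2$ satisfies*

$$\|Z\|_\rho\le e^{CD}\max_{\mathcal N}|\delta_{kj}[Z]|.$$

**Proof:** Let $\Theta(s)=\prod_{\mathcal N}(s-s_{kj})$. For $|s-s_0|=\rho$, Hermite's interpolation formula reads

$$Z(s)=\Theta(s)\sum_{\text{distinct nodes}}\operatorname{Res}_z\frac{T(z)}{\Theta(z)(s-z)}.$$

Here $T$ is the Taylor polynomial of $Z$ at the node, of degree $0$ in Case I and of degree $J^2-1$ in Case II. On the circle $|z-s_{k_0j_0}|=\eta/2$ we have $|T|\le2\max_{\mathcal N}|\delta_{kj}[Z]|$.

On the same circle, the $O(J^4)$ factors of $\Theta$ with $|k-k_0|<CJ^2$ are at least $\eta/2$. The others are at least $c|k-k_0|$. Also

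$$\prod_{M\le k<M+W}\max(1,|k-k_0|)\ge2^{-W}(W-1)!\ge(cW)^W.$$

By (4.3), it follows that

$$|\Theta(z)|\ge(\eta/D)^{CJ^4}(cW)^{WJ^2}\ge e^{-CD}W^{WJ^2}.$$

Since $|\Theta(s)|\le(CW)^{WJ^2}$ and $WJ^2\le D$, the lemma follows. ∎

The next lemma is the dual form of our approximation problem.

**Lemma 5.2.2.** *All polynomials $U,V$ of degree less than $d$ satisfy*

$$\|U\|_\rho\le e^{CD}\max_{\mathcal N^+}\big|\delta_{kj}[V+\chi_{kj}U]\big|.$$

**Proof:** Normalize $\|U\|_\rho=1$. Put $X_{kj}=V+\chi_{kj}U$, and let $\epsilon_0$ be the maximum on the right. We must show that $\epsilon_0\ge e^{-CD}$.

*Step 1: eliminating the indices.* Define

$$Z_1(s)=V(s+\lambda)U(s)-V(s)U(s+\lambda)+\omega_1U(s)U(s+\lambda).$$

For every $(k,j)$ we have

$$Z_1(s)=X_{k+1,j}(s+\lambda)U(s)-X_{kj}(s)U(s+\lambda).$$

In Case I, define $Z_2$ in the same way with $(\mu,\omega_2)$ in place of $(\lambda,\omega_1)$. It has the same representation with $X_{k+1,j+1}$. In Case II, put

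$$Z_2=V_sU-VU_s-\omega_2U^2=(X_{kj})_sU-X_{kj}U_s.$$

These representations give $|\delta_{kj}[Z_i]|\le e^{CD}\epsilon_0$ on $\mathcal N$. In Case II this uses Leibniz's rule and Cauchy's estimates for $U$, which cost a factor at most $C\,2^{J^2}(J^2)!\le e^{CD}$. Since $\deg Z_i<WJ^2$, Lemma 5.2.1 yields

$$\|Z_1\|_\rho+\|Z_2\|_\rho\le e^{CD}\epsilon_0. \tag{5.2}$$

*Step 2: a disc on which $U$ is not small.* Let $\rho_1=|\lambda|+|\mu|$. The polynomial $U$ has fewer than $D$ zeros $z_i$. The discs of radius $2\rho_1$ about them have total area $O(D)$. This is $o(\rho^2)$, because $\rho\ge cD^{3/5}$.

On $|s-s_0|\le\rho/2$, each function

$$\log\frac{\rho+|z_i-s_0|}{|s-z_i|}$$

is nonnegative, and its mean is bounded by an absolute constant. So this disc contains a point $s_1$, at distance at least $2\rho_1$ from every zero, at which the sum of these functions is at most $CD$.

If $U_0$ is the leading coefficient of $U$, then $1=\|U\|_\rho\le|U_0|\prod(\rho+|z_i-s_0|)$. For $|s-s_1|\le\rho_1$ we have $|s-z_i|\ge|s_1-z_i|/2$. Therefore

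$$|U(s)|\ge e^{-CD}\qquad(|s-s_1|\le\rho_1). \tag{5.3}$$

*Step 3: integration.* The function $\Psi=V/U$ is holomorphic on this disc. By (5.2) and (5.3), the following relations hold with error at most $e^{CD}\epsilon_0$ whenever the arguments lie in the disc:

$$\begin{aligned}
\Psi(s+\lambda)-\Psi(s)&\approx-\omega_1&&\text{in both cases},\\
\Psi(s+\mu)-\Psi(s)&\approx-\omega_2&&\text{in Case I},\\
\Psi_s(s)&\approx\omega_2&&\text{in Case II}.
\end{aligned}$$

In Case I, apply Cauchy's theorem to the parallelogram at $s_1$ with sides $\lambda$ and $\mu$, which may be flat. It gives

$$\int_{s_1}^{s_1+\mu}\big(\Psi(s+\lambda)-\Psi(s)\big)\,ds=\int_{s_1}^{s_1+\lambda}\big(\Psi(s+\mu)-\Psi(s)\big)\,ds.$$

Hence $\mu\omega_1\approx\lambda\omega_2$. In Case II, integrating $\Psi_s$ from $s_1$ to $s_1+\lambda$ gives $\lambda\omega_2\approx-\omega_1$.

In both cases $|\tau|\le e^{CD}\epsilon_0$. Since $\tau\ne0$, the lemma follows. ∎

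**Lemma 5.2.3.** *In each of the three cases there is a polynomial $q$ with $\deg q\le CD$ and $|q|_\Omega\le e^{CD}$ such that*

$$|q(t)|+|q^\sharp(t)-a(t)^M|\le e^{CD}J^{-D/5}\qquad(t\ge0).$$

*In Case 0 the left side can be made zero.*

**Proof:** In Case 0, write $\lambda=k_1\gamma$ and $\mu=k_2\gamma$, and take

$$q=(\gamma/\tau)\,a^{M-k_2}(a^{k_2}-b^{k_1}).$$

In Cases I and II, Lemma 5.2.2 and the Hahn–Banach theorem give numbers $q_{kj}$ with $\sum|q_{kj}|\le e^{CD}$ such that

$$\sum_{\mathcal N^+}q_{kj}\,\delta_{kj}[V+\chi_{kj}U]=U(s_0)\qquad(\deg U,\deg V<d). \tag{5.4}$$

Put $q=\sum q_{kj}a_{kj}$. It has the required degree and size.

Fix $t\ge0$. The function $e^{-st}$ is bounded by $1$ on $|s-s_0|\le M\operatorname{Re}\lambda$, and $\rho/M\le C/J$. Its Taylor polynomial $T$ of degree $d-1$ at $s_0$ therefore satisfies $\|e^{-st}-T\|_\rho\le(C/J)^d$.

Use (5.4) with $(U,V)=(0,T)$ and with $(U,V)=(T,0)$. Together with (4.1) and (5.1), this gives

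$$\begin{aligned}
q(t)&=\sum q_{kj}\,\delta_{kj}[e^{-st}-T],\\
q^\sharp(t)-a(t)^M&=\sum q_{kj}\,\delta_{kj}[\chi_{kj}(e^{-st}-T)].
\end{aligned}$$

We have $\|\chi_{kj}\|_\rho\le CD$, and Cauchy's estimate gives $|\delta_{kj}[Z]|\le(J^2)!\,\|Z\|_\rho$. Both sums are therefore at most $e^{CD}J^{-d}$. ∎

## 5.3 Proof of the Main Result (Theorem 2.3.1)

**Proof:** Parts (a) and (b) were proved in Sections 3.3 and 4.4. For (c), take an admissible list of fewer than $|\mathcal A|$ evaluations. Choose $\psi=a^M\psi_1$ as in (4.7), and put $g=q\,\psi_1\bar\psi$. The list misses $g$, and

$$g^\sharp=|\psi|^2+(q^\sharp-a^M)\,\psi_1\bar\psi+q\,(\psi_1\bar\psi)^\sharp$$

along the trajectory.

The polynomial $\psi_1\bar\psi$ vanishes at $0$ and is bounded by $e^{CD}$ on $\Omega$. The trajectory stays in $\frac12\Omega$, and both it and its variation are $O(e^{-\gamma t})$. By Cauchy's estimates, $\psi_1\bar\psi$ and $(\psi_1\bar\psi)^\sharp$ are at most $e^{CD}e^{-\gamma t}$ along it. Lemma 5.2.3 now gives

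$$\Lambda_\kappa(g)=\int_0^\infty|\psi(t)|^2\,dt+O\big(e^{CD}J^{-D/5}\big).$$

The integral is at least $e^{-CD}$ by Lemma 4.3.1. The remainder is absent in Case 0. In Cases I and II it is less than half the integral for large $D$, because $J\to\infty$ and the constants do not depend on $J$.

Thus the real polynomial $g+\bar g$ is missed by the list and satisfies (4.2) for $\Lambda_\kappa$. Lemma 4.2.2 gives $N_\kappa\ge|\mathcal A|$ with $D=\lfloor L/C\rfloor$, and we conclude as in Section 4.4. ∎

**Remark:** The hard problems have dynamics affine in $u$ and cost quadratic in $u$, the form assumed for the patches in [Na02]. Their dynamics are linear, except when a resonance is used. The lower bounds remain valid if the method is told everything except the small polynomial $g(x)$ in the cost.

## 5.4 An Example

Consider the problems whose linear-quadratic part is the double integrator

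$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad l=\tfrac12(q_1x_1^2+q_2x_2^2+u^2).$$

The closed loop rates satisfy $\lambda_1^2\lambda_2^2=q_1$ and $\lambda_1^2+\lambda_2^2=q_2$. The linear part is controllable. At a generic small state, Theorem 2.3.1 gives the following exact orders for both $N_\pi$ and $N_\kappa$.

| $(q_1,q_2)$ | $\lambda_1,\lambda_2$ | Closed loop | Evaluations |
|---|---|---|---|
| $(1,1)$ | $(\sqrt3\pm i)/2$ | nonreal eigenvalues | $L\log L$ |
| $(1,2)$ | $1,\ 1$ | Jordan block | $L\log L$ |
| $(2,3)$ | $1,\ \sqrt2$ | tame irrational ratio | $L\log L$ |
| $(4,5)$ | $1,\ 2$ | resonant | $L\log L$ |
| $(36,13)$ | $2,\ 3$ | exceptional | $L$ |

With unit weights, the best worst-case error after $N$ evaluations is $\exp(-\Theta(N/\log N))$. With weights $36$ and $13$ it is $\exp(-\Theta(N))$.
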